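# Sampling Random Point Sources through a Band-Limited Filter: The Exact Noise Exponent for Partial Support Recovery in One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Point sources are placed on a circle as a Poisson process with $\Omega$ sources per sample, with no grid and no minimum separation. They are observed in $T$ snapshots through a band-limited filter, in Gaussian noise of level $\sigma$. Their amplitude vectors are i.i.d. with a log-concave density on $\mathbb R^T$. Let $\Omega<T/(T+1)$, and let the location tolerance be $\delta=\sigma^\kappa$ with $0<\kappa<1$. We prove that the smallest expected fraction of missed and spurious sources is $(\sigma/\delta)^{\gamma+o(1)}$ as $\sigma\to0$, for an explicit $\gamma=\gamma(\Omega,T)$, uniformly in the number of samples $m\ge\log^2(1/\sigma)$. A windowed form of Capon's estimator attains every exponent below $\gamma$ in nearly linear time. The case $T=2$ includes line spectral estimation with complex amplitudes.

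## 1 Introduction

A telescope, a microscope or an antenna array does not get to choose its sampling matrix. Its aperture removes the high frequencies, so nearby sources produce nearly identical samples. If many sources are scattered at random, some of them will crowd together, and at a fixed noise level it is unreasonable to ask for all of them. The useful questions are what fraction can be located, how precisely, and at what computational cost.

Reeves [1] studied this fractional form of support recovery for Gaussian sampling matrices. That thesis closes by asking about efficient estimators and about matrices imposed by the physics of the instrument. We take up both questions for band-limited sampling, and we let the support lie in a continuum.

### 1.1 Our Contributions

We consider Poisson sources in one dimension, with $\Omega$ sources per sample and $T$ real snapshots. The amplitude vectors have a log-concave density. The tolerance is $\delta=\sigma^\kappa$ for a fixed $\kappa\in(0,1)$, and $\sigma\to0$. Put $\mu=1+1/T$, assume $\mu\Omega<1$, and define $\theta\in(0,1)$ and $\gamma$ by

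$$\Psi(\theta):=\frac2\pi\int_0^\infty\frac{e^{\theta g}}{\cosh g}\,dg=\frac1{\mu\Omega},\qquad \gamma=\frac\theta\mu. \tag{1.1}$$

The solution is unique because $\Psi$ increases from $1$ to $\infty$ on $[0,1)$.

- **The fraction of errors obeys an exact power law:** The best possible fraction is $(\sigma/\delta)^{\gamma+o(1)}$ (Theorem 3.1 and Corollary 4.1). Within the classes of Section 2, the exponent depends on neither the filter shape nor the amplitude law.

- **A fast estimator matches every estimator:** The lower bound allows unlimited computation. Every exponent below $\gamma$ is attained in nearly linear time by thresholding a local Capon spectrum (Theorem 4.1).

- **Perfect recovery has a sharp polynomial threshold:** With $m=(\delta/\sigma)^{\lambda}$ samples, recovery without any error is possible with probability tending to one if $\lambda<\gamma$. If $\lambda>\gamma$, every estimator fails with probability tending to one (Theorem 3.2 and Corollary 4.2).

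- **A random amplitude direction acts as $1/T$ of a zero:** Both bounds rest on a theorem about interpolation by matrix polynomials (Appendix A). It turns the parameter count $1+1/T$ into a statement about conditioning.

### 1.2 General Sampling Model

The support is a finite set $K=\{t_j\}$ on the circle $\mathbb R/m\mathbb Z$. Source $j$ has an amplitude vector $a_j\in\mathbb R^T$, with one entry per snapshot. The samples are

$$y_i=\sum_j a_j\,\varphi(i-t_j)+\sigma\xi_i\in\mathbb R^T,\qquad i=1,\dots,m, \tag{1.2}$$

where the $\xi_i$ are independent $\mathcal N(0,I_T)$ vectors. The kernel $\varphi$ has frequencies in $(-\frac12,\frac12)$, so (1.2) samples the filtered signal at its Nyquist rate.

### 1.3 A Sensor Array Application

A uniform linear array of $m$ sensors, $m$ odd, records $m^{-1/2}\sum_j a_je^{-2\pi\mathrm i rt_j/m}$ plus circular Gaussian noise, for $|r|<m/2$. Here $a_j\in\mathbb C$, and $t_j$ encodes a direction of arrival. The same equations describe line spectral estimation. After an inverse discrete Fourier transform, the real and imaginary parts of the data form (1.2) with $T=2$. More generally, $p$ complex snapshots give $T=2p$.

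### 1.4 Overview of Related Work

Reeves and Gastpar [2] developed the fractional analysis of [1] much further, with achievability results for matrices with independent entries.

The stability theory of super-resolution goes back to Donoho [3], who treated lattice supports with bounded local density. Off the grid there are guarantees under a minimum separation [4, 5]. Closest to our problem are the worst-case results for clustered sources of Li and Liao [6], Li, Liao and Fannjiang [7], Batenkov, Goldman and Yomdin [8], Liu and Zhang [9] and, in several dimensions, Diab and Batenkov [10]. These determine how the error scales with the spacing in a cluster of given size. A Poisson support contains clusters of every size, and the ones that determine $\gamma$ contain on the order of $\log(1/\sigma)$ sources. We know of no earlier determination of this exponent for any $\Omega$ or $T$.

For known nodes, Tucci and Whiting [11] bounded the least singular value of square random Vandermonde matrices. Shah and Urschel [12] expressed exponential ill-conditioning through logarithmic potentials. The density $T/(T+1)$ is familiar from noiseless identifiability for arrays [13]. Our estimator combines Capon's spectrum [14] with spatial smoothing [15, 16] and diagonal loading, all of which are classical.

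Several proof ideas are borrowed. Section 3 uses an $L^1$ form of the weighted Bayesian Cramér–Rao argument of [17]. Appendix A uses the maximal-volume principle [18] and fractional-moment averaging in the spirit of [19]. Appendix B uses the potential-theoretic approach to multipliers [20] and a Brownian comparison of the kind introduced by Davis [21].

## 2 Problem Setup

### 2.1 Specific Sampling Model

We take
$$\varphi(t)=\frac1m\sum_{|r|<m/2}H(r/m)\,e^{2\pi\mathrm i rt/m}.$$
The known transfer function $H$ is real, even and bounded, and $|H|$ is bounded away from zero on every compact subset of $(-\frac12,\frac12)$. This covers the ideal low-pass filter and the triangular response of incoherent imaging.

### 2.2 Sparse Signal Class

**Definition 2.1.** The support $K$ is a Poisson process of intensity $\Omega$, with $0<\Omega<T/(T+1)$. The amplitude vectors are i.i.d., independent of $K$, and have a log-concave density on $\mathbb R^T$.

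Examples are nondegenerate Gaussian vectors, and uniform vectors in $[1,2]^T$, whose entries are positive and bounded away from zero. We use only two standard properties of such a density. It is at most $Ce^{-c|a|}$, and it is unimodal along every line.

### 2.3 Recovery Task

**Definition 2.2.** An estimator returns a finite set $\hat K$. A *miss* is a point of $K$ farther than $\delta$ from $\hat K$. A *false alarm* is a point of $\hat K$ farther than $\delta$ from $K$. Let $d(K,\hat K)$ be the total number of both. The fractional distortion is
$$\alpha(\hat K)=\frac{\mathbb E\,d(K,\hat K)}{\Omega m},$$
and $\alpha^*$ is its infimum over all estimators, including randomized ones.

Throughout, $T$, $\Omega$, $H$, the amplitude law and $\kappa\in(0,1)$ are fixed. We write
$$\delta=\sigma^\kappa,\qquad L=\log(1/\sigma),\qquad \ell=\log(\delta/\sigma)=(1-\kappa)L.$$
Limits are taken as $\sigma\to0$, uniformly over $m\ge L^2$. In particular, one may first let $m\to\infty$ at a fixed noise level. The positive constants $c$ and $C$ depend only on fixed parameters.

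## 3 Support Recovery: Necessary Conditions

### 3.1 Results

**Theorem 3.1.** *In the setting of Section 2, $\alpha^*\ge(\sigma/\delta)^{\gamma+o(1)}$.*

**Theorem 3.2.** *In the same setting, suppose that $m\ge(\delta/\sigma)^\lambda$ for a fixed $\lambda>\gamma$. Then $\mathbb P\{d(K,\hat K)=0\}\to0$, uniformly over all estimators.*

### 3.2 Discussion

The obstruction is a stretch of length proportional to $\ell$ in which the source density rises toward a central peak. The sources in it can be moved together, with compensating changes of amplitude, while the samples barely change.

Some values of the exponent follow, with $\Omega$ rounded.

| $\theta$ | $\Omega$ for $T=1$ | $\gamma$ for $T=1$ | $\Omega$ for $T=2$ | $\gamma$ for $T=2$ |
|---|---|---|---|---|
| 1/4 | 0.358 | 1/8 | 0.478 | 1/6 |
| 1/2 | 0.226 | 1/4 | 0.302 | 1/3 |
| 3/4 | 0.106 | 3/8 | 0.142 | 1/2 |

### 3.3 Proofs

#### 3.3.1 The probability of a cluster

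Let $R$ be large, and let $D$ be the complex plane slit along $(-\infty,-R]$ and $[R,\infty)$. For $z\in D$ and $s\in(-R,R)$ put
$$q(z)=\sqrt{R^2-z^2},\qquad E(z,s)=\frac{R^2-zs+q(z)q(s)}R,\qquad G_R(z,s)=\log\Big|\frac{E(z,s)}{z-s}\Big|.$$
We take the branch with $q(0)=R$, for which $\operatorname{Re}q(z)\ge|\operatorname{Im}z|$. The substitution $z=R\sin\phi$, $s=R\sin\phi'$ gives
$$E=2R\cos^2\tfrac{\phi+\phi'}2,\qquad \frac{E}{z-s}=\frac{\cos\frac{\phi+\phi'}2}{\sin\frac{\phi-\phi'}2}.$$
Thus $E$ has no zeros, and $G_R$ is the Green function of $D$. It is positive in $D$ and vanishes on the slits and at infinity. If $s\in[-R+1,R-1]$ and $z$ is within $\frac12$ of that interval, then $E$ and the first derivatives of $q$ and $\log E$ are $O(R)$.

We have $G_R(0,t)=G(t/R)$, where $G(t)=\log\big((1+\sqrt{1-t^2})/|t|\big)$. The set $\{G>g\}$ has length $2/\cosh g$, so (1.1) gives
$$\Omega\int_{-1}^1(e^{\theta G}-1)\,dt=\Omega\pi\theta\Psi(\theta)=\pi\gamma. \tag{3.1}$$
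It follows that
$$v:=\mu\Omega\int_{-1}^1Ge^{\theta G}dt-\pi=\frac\Omega\gamma\int_{-1}^1\big(\theta Ge^{\theta G}-e^{\theta G}+1\big)dt\in(0,\infty).$$

For points $t_0,\dots,t_k$, set
$$V_j=\mu\sum_{i\ne j}G_R(t_j,t_i)-\pi q(t_j).$$
Call these points a *cluster* if they lie in $[-R+1,R-1]$, their mutual distances are at least $R^{-3}$, $k\le R^2$ is a multiple of $T$, and $V_j\le V_0+1$ for all $j$.

**Lemma 3.1.** *With probability at least $e^{-\gamma vR-o(R)}$, the sources in $[-R,R]$ have the following properties. They lie in $[-R+2,R-2]$ and are $2R^{-3}$-separated. Some of them form a cluster with $V_0\ge vR-o(R)$, and they still do so if each is moved by at most $e^{-\sqrt R}$.*

*Proof.* Let $Z$ be the set of sources with $1\le|t|\le R-2$, and let $V=\mu\sum_{t\in Z}G(t/R)-\pi R$. Consider the law under which $Z$ is Poisson with intensity $\Omega e^{\theta G(t/R)}$. By (3.1), its density with respect to the true law is $e^{\gamma V+o(R)}$.

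Under the new law, $V$ has mean $vR+o(R)$ and variance $O(R)$, and $|Z|$ has mean $O(R)$. The intensity is $O(R)$ everywhere, so the expected number of pairs closer than $2R^{-3}$ is $O(1/R)$. With probability tending to one, therefore, $Z$ is separated, $|Z|\le R^2$ and $V=vR+o(R)$. The true probability of this event is at least $e^{-\gamma vR-o(R)}$.

Independently, with probability at least $cR^{-3}$, the rest of $[-R,R]$ contains exactly one source, and it lies in $[0,R^{-3}]$. Its value of $V_j$ is $V+O(1)$. Delete fewer than $T$ points of $Z$ to obtain divisibility, which costs $O(\log R)$. Then relabel so that $V_0$ is the largest of the $V_j$. Movements of size $e^{-\sqrt R}$ change each $V_j$ by $o(1)$. ∎

#### 3.3.2 A nearly invisible motion

Fix a cluster. Call its amplitudes *admissible* if $R^{-3}\le|a_j|\le R$ for all $j$, and the directions $a_j/|a_j|$, $1\le j\le k$, are $e^{\sqrt R}$-balanced at the nodes $t_1,\dots,t_k$ (Definition A.1). By Lemma A.2 with $J=1$, the amplitudes are admissible with probability $1-o(1)$, uniformly over clusters.

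Let $Q$ and $M$ be given by Lemma A.1 for these nodes. Define
$$W(z)=e^{-\pi q(z)}\prod_{j=1}^kE(z,t_j)^\mu,\qquad F(z)=\frac{W(z)}{W(t_0)}\,\frac{Q(t_0)}{Q(z)}\,\frac{M(t_0,z)^\top a_0}{(z-t_0)^2},$$
with $W$ analytic in $D$ and positive on $(-R,R)$. The vector $M(t_0,z)^\top a_0$ equals $a_0$ at $z=t_0$, and its residue at each other $t_j$ is parallel to $a_j$. The principal part of $F$ at $t_j$ therefore has the form
$$\frac{\dot t_j\,a_j}{(z-t_j)^2}+\frac{\dot a_j}{z-t_j},\qquad \dot t_j\in\mathbb R,\quad\dot a_j\in\mathbb R^T,\quad \dot t_0=1.$$

**Lemma 3.2.** *For admissible amplitudes, all $|\dot t_j|$ and $|\dot a_j|$ are at most $e^{o(R)}$. The derivative of the noiseless samples in the direction $(\dot t_j,\dot a_j)_j$ has Euclidean norm at most $e^{-V_0+o(R)}$.*

*Proof.* Put $V(z)=\mu\sum_{j\ge1}G_R(z,t_j)-\pi\operatorname{Re}q(z)$, so that $V(t_0)=V_0$. Lemma A.1 bounds $\|M(t_0,z)\|$ by $e^{o(R)}|Q(t_0)/Q(z)|^{1/T}$ whenever $z$ is at least $R^{-6}$ away from the cluster. Since $\mu=1+1/T$, for such $z$
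$$|F(z)|\le e^{V(z)-V_0+o(R)}\,|z-t_0|^{-2}. \tag{3.2}$$
On the circle $|z-t_j|=R^{-6}$ we have $V(z)\le V_j+O(\log R)\le V_0+O(\log R)$. Cauchy's formula gives the first claim.

Now let $f(t)=\sum_ic_i\varphi(i-t)$ with $\sum_i c_i^2=1$. Then $|f|\le\sup|H|$ on the real line, and $f(z)=O(e^{\pi|\operatorname{Im}z|})$. Integrate $fF$ around the boundary of $D$. Large circular arcs contribute nothing in the limit, by (3.2) and $\operatorname{Re}q\ge|\operatorname{Im}z|$. On the slits, $V=0$ and $|z-t_0|\ge1$. The residue theorem gives
$$\Big|\sum_j\big(\dot a_jf(t_j)+\dot t_ja_jf'(t_j)\big)\Big|\le e^{-V_0+o(R)}.$$
Taking the supremum over $(c_i)$ proves the second claim. ∎

#### 3.3.3 Proof of Theorems 3.1 and 3.2

Fix $\epsilon>0$ and take $R=(1+2\epsilon)\ell/v$. The clusters of Lemma 3.1 then have $V_0\ge(1+\epsilon)\ell$ for small $\sigma$. Divide the circle into cells of length between $\frac12e^{-\sqrt R}$ and $e^{-\sqrt R}$. Label the sources at random and reveal the cell of each.

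Fix a window of length $2R$. Call it *crowded* if the revealed cells are compatible with the event of Lemma 3.1 in that window. In a crowded window we can select, from the cells alone, sources $t_0,\dots,t_k$ that form a cluster wherever they lie in their cells. No other source is within $R^{-3}$ of $t_0$.

Reveal all unselected sources and their amplitudes. The remaining parameter $x=(t_j,a_j)_{j\le k}$ has a product density $p(x)$, with each $t_j$ uniform in its cell. We claim that, conditionally on what has been revealed, every estimator makes an error in the window with probability $1-o(1)$. We may condition on the estimator's internal randomness as well.

Let $A(y)$ be the part of the cell of $t_0$ that lies within $\delta$ of $\hat K(y)$, provided this set has length at most $4\delta$. Otherwise let $A(y)$ be empty. If the window contains no error, then this set contains $t_0$ and lies within $2\delta$ of it, so $t_0\in A(y)$. Put
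$$\psi(t_0,y)=\int_{-\infty}^{t_0}\mathbf 1_{A(y)}(s)\,ds\in[0,4\delta].$$
Let $\chi(x)$ be the indicator of admissibility, and let $\dot x$ be the vector field of Lemma 3.2.

We first bound the variation of $\chi\dot x_ip$ along its own coordinate $x_i$, using three facts.

1. Admissibility is described by $R^{O(1)}$ polynomial inequalities of degree $R^{O(1)}$. On each coordinate line, $\chi$ is therefore the indicator of $R^{O(1)}$ intervals.
2. For fixed locations, $\dot a_j$ is a rational function of the amplitudes, of degree $R^{O(1)}$.
3. The component $\dot t_j$ is a rational function of $x$ of degree $R^{O(1)}$, multiplied by $W(t_j)/W(t_0)$. The logarithm of this last factor has variation $o(1)$ across a cell.

A rational function of degree $R^{O(1)}$ has $R^{O(1)}$ intervals of monotonicity. By Lemma 3.2, $\chi\dot x_i$ thus has variation $e^{o(R)}$ on every line in direction $i$. The density $p$ is unimodal on each such line. The location densities are $e^{o(R)}$, the amplitude density is bounded, and $\chi$ forces $|a_j|\le R$. Hence the variation of $\chi\dot x_ip$ along $x_i$, integrated over the other coordinates, is at most $e^{o(R)}$.

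Now integrate $\chi\dot x_ip\cdot\partial_i\big(\psi\,p(y\mid x)\big)$ by parts in $x_i$. Then integrate over the remaining variables, including $y$, and sum over $i$. Since $\dot t_0=1$, this gives
$$\mathbb E\big[\chi\mathbf 1_{A(y)}(t_0)\big]\le4\delta\Big(e^{o(R)}+\mathbb E\big[\chi\,|\dot x\cdot\nabla_x\log p(y\mid x)|\big]\Big).$$
Given $x$, the score in the last term is a centered Gaussian variable. By Lemma 3.2 its standard deviation is at most $\sigma^{-1}e^{-V_0+o(R)}$. The right side is therefore at most $e^{-\kappa L+o(L)}+e^{-\epsilon\ell+o(L)}$, which tends to zero. Since $\mathbb E\chi=1-o(1)$, the claim follows.

The circle contains $\lfloor m/(3R)\rfloor$ disjoint windows. The events of Lemma 3.1 in these windows are independent, and each has probability at least $e^{-\gamma(1+2\epsilon)\ell-o(L)}$. Summing the expected errors and letting $\epsilon\to0$ proves Theorem 3.1.

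For Theorem 3.2, choose $\epsilon$ with $\gamma(1+2\epsilon)<\lambda$. Some window is then crowded with probability tending to one, and we apply the claim to the first such window. ∎

## 4 Support Recovery: Sufficient Conditions

### 4.1 Local Capon Estimation

Fix a target exponent $\gamma'\in(0,\gamma)$. Choose $\theta'<\theta$, $\iota>0$ and $\beta$ such that
$$\theta'(1-2\iota)>\mu\gamma',\qquad \Omega\Psi(\theta')<\beta<1/\mu.$$
With a sufficiently large constant $A_0$, put
$$\epsilon=\frac{1-\mu\beta}8,\quad N=\lceil A_0L\rceil,\quad n_1=\lceil(\beta+\epsilon)N\rceil,\quad n_2=\lceil(\beta/T+\epsilon)N\rceil,$$
$$\eta=\sigma N^3,\qquad s_*=(1-2\iota)\ell/\mu.$$

We describe the estimator on $I=[-\frac12,\frac12]$. The same rule is applied to every integer translate of $I$, and the outputs are pooled.

**Step 1: local Fourier coefficients.** Let $e(t)=e^{2\pi\mathrm it/N}$, $p=\lfloor\epsilon N\rfloor$, and
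$$w(t)=e^{-\pi\mathrm i(1-6\epsilon)t}\Big(\frac{\sin(2\pi\epsilon t/p)}{2\pi\epsilon t/p}\Big)^p.$$
For $0\le r\le n_1+n_2-2$, the function $w(t)e(t)^r$ has frequencies of modulus at most $\frac12-2\epsilon$. So does its $m$-periodization $f_r$. Dividing its Fourier coefficients by $H$ gives numbers $c_{r,i}$ with
$$f_r(t)=\sum_ic_{r,i}\varphi(i-t),\qquad \sum_i|c_{r,i}|^2\le C\sum_i|f_r(i)|^2\le CN^2. \tag{4.1}$$
Compute $\hat Y_r=\sum_ic_{r,i}y_i\in\mathbb C^T$.

**Step 2: the spectrum.** Form the $n_1\times Tn_2$ block Hankel matrix $\hat B=(\hat Y_{r+r'}^\top)_{0\le r<n_1,\,0\le r'<n_2}$. Identify polynomials with their coefficient vectors, and let
$$\mathcal C(t)^2=\min\big\{\|h^\top\hat B\|^2+\eta^2\|h\|^2:\ \deg h<n_1,\ h(e(t))=1\big\}.$$
Equivalently, $\mathcal C(t)^{-2}=\mathbf e^*(\hat B\hat B^*+\eta^2\,\mathrm{Id})^{-1}\mathbf e$, where $\mathbf e=(e(t)^r)_{0\le r<n_1}$.

**Step 3: thresholding.** For each connected component of
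$$\mathcal S=\{t\in I:\ \mathcal C(t)\ge e^{-s_*/T-\iota\ell}\},$$
output one point within $\delta/4$ of it. Since $\mathcal C^{-2}$ is a trigonometric polynomial of degree less than $n_1$, there are at most $N+1$ components.

### 4.2 Results

**Theorem 4.1.** *In the setting of Section 2, let $0<\gamma'<\gamma$. For all sufficiently small $\sigma$ and all $m\ge L^2$, the estimator above satisfies $\alpha(\hat K)\le(\sigma/\delta)^{\gamma'}$. Given the data-independent coefficients $c_{r,i}$, it uses $m(\log m+L)^{O(1)}$ arithmetic operations and comparisons on real numbers.*

Combining this with Theorem 3.1 determines the exponent.

**Corollary 4.1.** *In the setting of Section 2, $\alpha^*=(\sigma/\delta)^{\gamma+o(1)}$.*

Markov's inequality gives the counterpart of Theorem 3.2.

**Corollary 4.2.** *In the same setting, if $L^2\le m\le(\delta/\sigma)^\lambda$ with $\lambda<\gamma'<\gamma$, then this estimator has $d(K,\hat K)=0$ with probability tending to one.*

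### 4.3 Discussion

The proof assigns each source a score $S$ that measures how crowded its surroundings are. The tail of $S$ decays at any exponential rate below $\theta$, up to factors $e^{o(L)}$.

A scalar polynomial that vanishes at all nearby sources shows that, at distance $\Delta$ from the nearest source, $\mathcal C$ is at most about $\sigma e^S/\Delta$. A vector polynomial shows that $\mathcal C$ is at least about $e^{-S/T}$ at the source. This second polynomial only has to be orthogonal to one amplitude vector at each other source, which accounts for the factor $1/T$. The peak is thus confined to a width of about $\sigma e^{\mu S}$, and this leads to $\gamma=\theta/\mu$.

### 4.4 Proofs

Let $Z=K\cap[-N/2,N/2)$. We view $Z$ as a Poisson process on a circle of length $N$, and use the notation $\tau,U_\nu,h_\nu,V,X,S$ of Appendix B. For a scalar or vector polynomial, $\|\cdot\|_\infty$ denotes the maximum norm on the unit circle. It dominates the coefficient norm.

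#### 4.4.1 Localization

Let $B$ be the matrix built like $\hat B$ from $Y_r=\sum_{t_j\in Z}w(t_j)e(t_j)^ra_j$. For a scalar polynomial $h$ of degree less than $n_1$ and a $\mathbb C^T$-valued polynomial $g$ of degree less than $n_2$,
$$h^\top Bg=\sum_{t_j\in Z}w(t_j)\,h(e(t_j))\;a_j^\top g(e(t_j)). \tag{4.2}$$

**Lemma 4.1.** *If $A_0$ is large enough, then $\|\hat B-B\|\le\eta$ with probability at least $1-C\sigma^2$.*

*Proof.* The difference $\hat Y_r-Y_r$ is a noise term plus the contribution of the periodically extended sources outside $[-N/2,N/2)$. By (4.1), the noise term exceeds $\sigma N^2/2$ with probability at most $Ce^{-cN^2}$.

The second contribution is bounded, for all $r$ at once, by the sum of $|a_j||w(t)|$ over those sources. Since $|w(t)|\le(N/(2\pi|t|))^p$, this sum has mean at most $Ce^{-cN}$. For large $A_0$, it exceeds $\sigma$ with probability at most $\sigma^2$.

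Outside these events every block of $\hat B-B$ has norm at most $\sigma N^2$, and there are at most $N^2$ blocks. ∎

#### 4.4.2 Isolating one source

**Lemma 4.2.** *Fix $Z$ with $|Z|\le\beta N$, a point $t_0\in Z$ with $S(Z,t_0)\le N$, and $u\ge0$. With probability at least $1-e^{-N}-Ce^{-u}$ over the amplitudes, there is a nonzero vector polynomial $g$ of degree less than $n_2$ such that*
$$a_j^\top g(e(t_j))=0\quad(t_j\in Z\setminus\{t_0\}),\qquad |a_0^\top g(e(t_0))|\ge e^{-(S(Z,t_0)+u)/T-o(N)}\|g\|_\infty.$$

*Proof.* Write $Z_0=Z\setminus\{t_0\}$ and $s_j=e(t_j)$.

*A matrix polynomial for most of the sources.* Set aside the points of $Z_0$ within $e^{-N^{1/4}}$ of $t_0$. There are at most $N^{3/4}$ of them, because $X(Z,t_0)\le N$. Set aside fewer than $T$ more, so that the size of the remaining set $Z_1$ is a multiple of $T$.

By Lemma A.2, with probability at least $1-e^{-N}$, the directions on $Z_1$ become $e^{N^{2/3}}$-balanced after at most $N^{2/3}$ of them are changed. Take $Q$ and $M$ from Lemma A.1 for the changed directions, and note that $|Q(0)|=1$.

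On the circle $|z|=\tau^{-1/2}$ we have $|z-s_j|=\tau^{-1/2}|1-\tau z\bar s_j|\ge c/N$. By Lemma A.1, the subharmonic function
$$\log\|M(z,0)\|-\frac1T\sum_{t_j\in Z_1}\log|1-\tau z\bar s_j|$$
is at most $o(N)$ on that circle, and hence on the unit circle.

*Restoring the other constraints.* Start with $\tilde P(z)=M(z,0)$. For each point that was set aside or changed, multiply $\tilde P$ on the right by the elementary factor
$$\mathrm{Id}-\Pi+(z-s_j)\Pi,$$
where $\Pi$ is a rank-one orthogonal projection that fixes the current row vector $a_j^\top\tilde P(s_j)$. This enforces $a_j^\top\tilde P(s_j)=0$ and preserves the earlier constraints. The factor has determinant $z-s_j$, and its norm on the unit circle is at most $2$.

We use $O(N^{3/4})$ such factors. The final $\tilde P$ satisfies all the constraints on $Z_0$, has degree at most $|Z_0|/T+o(N)$, and obeys
$$\log\|\tilde P(e(t))\|\le \frac{U_{Z_0}(t)}T+o(N),\qquad \log|\det\tilde P(s_0)|\ge U_{Z_0}(t_0)-X(Z,t_0)-o(N). \tag{4.3}$$
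The second bound uses (B.1). Only the changed points appear twice in the determinant, and their extra cost is at most $N^{2/3}(N^{1/4}+\log N)$.

*The amplitude at $t_0$.* The matrix $P_0=\tilde P(s_0)$ is independent of $a_0$. For real $a$ we have $|a^\top P_0|^2=a^\top\operatorname{Re}(P_0P_0^*)a$. Concavity of $\log\det$ gives $\det\operatorname{Re}(P_0P_0^*)\ge|\det P_0|^2$. The ellipsoid
$$\{a\in\mathbb R^T:\ |a^\top P_0|\le e^{-u/T}|\det P_0|^{1/T}\}$$
therefore has volume at most $Ce^{-u}$. It contains $a_0$ with probability at most $Ce^{-u}$.

Finally, choose a unit vector $b$ with $|a_0^\top P_0b|=|a_0^\top P_0|$. Take $\nu$ from Lemma B.1 for $Z_0$ and $t_0$, and put $g=h_{\nu/T}\tilde Pb$. Its degree is at most $\beta N/T+o(N)<n_2$. The stated inequality follows from (4.3), (B.2) and $V(Z_0)\le V(Z)$. ∎

#### 4.4.3 Proof of Theorem 4.1

Call $I$ *good* if the following conditions hold:

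1. $\|\hat B-B\|\le\eta$ and $1\le|Z|\le\beta N$.
2. Every $t_0\in Z$ has $S(Z,t_0)\le s_*$, and the conclusion of Lemma 4.2 holds for it with $u=s_*-S(Z,t_0)$.

Let $S$ denote the score of a point added to $Z$ at a fixed position. By Lemma B.3,
$$\mathbb E\min(1,e^{S-s_*})=\int_{-\infty}^{s_*}e^{s-s_*}\,\mathbb P\{S>s\}\,ds\le e^{-\theta's_*+o(N)}+e^{-cN}.$$
Apply the Mecke formula for Poisson processes to sum over $t_0\in Z$. Together with Lemmas 4.1 and 4.2, this shows for large $A_0$ that
$$\mathbb P\{I\text{ is not good}\}\le e^{-\theta's_*+o(L)}+C\sigma^2. \tag{4.4}$$
Suppose now that $I$ is good.

*Every source in $I$ belongs to $\mathcal S$.* Let $t_0\in Z\cap I$, so that $|w(t_0)|\ge\frac12$ for large $N$. Let $h$ attain $\mathcal C(t_0)$, and take $g$ from Lemma 4.2. By (4.2),
$$\tfrac12|a_0^\top g(e(t_0))|\le|h^\top Bg|\le\big(\|h^\top\hat B\|+\eta\|h\|\big)\|g\|\le\sqrt2\,\mathcal C(t_0)\|g\|_\infty.$$
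Thus $\mathcal C(t_0)\ge e^{-s_*/T-o(N)}$, which exceeds the threshold.

*Every point of $\mathcal S$ is close to a source.* Let $t\in\mathcal S\setminus Z$, and let $t'$ be the nearest point of $Z$. Take $\nu$ from Lemma B.1 for $Z$ and $t$, and put
$$h(z)=h_\nu(z)\prod_{t_j\in Z}(z-e(t_j)).$$
Then $\deg h<n_1$ and $h^\top B=0$. Every $t_j\in Z$ satisfies $|t-t_j|\ge|t'-t_j|/2$. By (B.1) and (B.2),
$$\mathcal C(t)\le\sqrt2\,\eta\,\frac{\|h\|_\infty}{|h(e(t))|}\le\sigma e^{S(Z,t')+o(N)}\Big(1+\frac1{|t-t'|}\Big).$$
Comparing this with the threshold gives
$$1+\frac1{|t-t'|}\ge\sigma^{-1}e^{-\mu s_*-\iota\ell-o(N)}=\delta^{-1}e^{\iota\ell-o(L)}.$$
Hence $|t-t'|\le\delta/(4N)$ for small $\sigma$.

Since $|Z|\le N$, each component of $\mathcal S$ has length at most $\delta/2$. A good interval therefore contains no miss and produces no false alarm.

Any other interval accounts for at most $|K\cap I|+N+1$ errors. The event $|K\cap I|>N$ contributes at most $e^{-N}$ to the expectation. By (4.4) and invariance under integer shifts,
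$$\alpha(\hat K)\le CN\big(e^{-\theta's_*+o(L)}+\sigma^2\big)\le e^{-\gamma'\ell}$$
for small $\sigma$.

It remains to count operations. For all translates of $I$ together, Step 1 consists of at most $N$ circular convolutions per snapshot. For each translate, Step 2 inverts one matrix of order at most $N$. After the substitution $\tan(\pi t/N)$, Step 3 solves one polynomial inequality of degree at most $2N$. Sturm sequences and bisection do this to the required accuracy in $N^{O(1)}$ operations. ∎

## 5 Conclusions and Future Work

For Poisson sources in one dimension with log-concave amplitudes and density below $T/(T+1)$, equation (1.1) gives the exponent of the optimal error fraction at every tolerance $\delta=\sigma^\kappa$, $0<\kappa<1$. It also gives the threshold for perfect recovery. At the level of exponents, a nearly linear-time estimator is as good as any other.

We have not determined the subpolynomial factors in the distortion. We have also not treated a tolerance that stays fixed as the noise vanishes. A further question is the exponent in two or more dimensions, where the one-variable function theory used here does not apply.

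## Appendix A: Facts about Matrix Polynomials

Fix distinct nodes $s_1,\dots,s_k\in\mathbb C$, with $k=Tn$, and unit vectors $u_1,\dots,u_k\in\mathbb C^T$. Let $\Delta(u)$ be the determinant of the map $g\mapsto(u_j^\top g(s_j))_j$ on $\mathbb C^T$-valued polynomials of degree less than $n$.

This determinant is linear in each $u_j$. It is not identically zero, since using each coordinate vector $n$ times gives a product of Vandermonde determinants. When $\Delta(u)\ne0$, let $g_1,\dots,g_k$ be the dual basis, so that $u_i^\top g_j(s_i)=\mathbf 1\{i=j\}$.

**Definition A.1.** The directions $u_j$ are *$\Gamma$-balanced* if $\Delta(u)\neq0$ and $|g_j(s_i)|\,|g_i(s_j)|\le\Gamma$ for all $i\ne j$.

**Lemma A.1.** *Suppose the directions are $\Gamma$-balanced. There is a unique monic $T\times T$ matrix polynomial $P$ of degree $n$ with $u_j^\top P(s_j)=0$ for all $j$. Its determinant is $Q(z)=\prod_j(z-s_j)$, and the residue of $P^{-1}$ at $s_j$ has the form $v_ju_j^\top$. Away from the nodes, $M(z,z')=P(z)P(z')^{-1}$ satisfies*
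$$\|M(z,z')\|\le\Big(1+\Gamma|z-z'|\sum_{i\ne j}\frac{|s_i-s_j|}{|z-s_i|\,|z'-s_j|}\Big)\Big|\frac{Q(z)}{Q(z')}\Big|^{1/T}.$$

*Proof.* Each column of $P$ solves a linear system with determinant $\Delta(u)$. The polynomial $\det P$ is monic of degree $k$ and vanishes at the nodes, so it equals $Q$. Its zeros are simple, so $P(s_j)$ has rank $T-1$. Hence $P^{-1}$ has a simple pole at $s_j$, with residue $v_ju_j^\top$ where $P(s_j)v_j=0$.

Expanding $PP^{-1}=\mathrm{Id}$ at $s_j$ gives $u_j^\top P'(s_j)v_j=1$. It follows that $g_j(z)=P(z)v_j/(z-s_j)$.

Consider $\mathcal R(z,z')=M(z,z')\otimes M(z',z)$. As a function of $z$, it is rational, bounded at infinity, and equal to the identity at $z=z'$. Its poles are simple, and its residue at $s_i$ is
$$\mathcal R_i(z')=P(s_i)P(z')^{-1}\otimes P(z')v_iu_i^\top.$$
In turn, $\mathcal R_i$ is rational and bounded at infinity. Because $P(s_i)v_i=0$, its first factor is regular at $s_i$ and its second factor vanishes there. So $\mathcal R_i(s_i)=0$. At $s_j$, $j\ne i$, it has at most a simple pole, with residue
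$$r_{ij}=P(s_i)v_ju_j^\top\otimes P(s_j)v_iu_i^\top,\qquad \|r_{ij}\|=|s_i-s_j|^2|g_j(s_i)|\,|g_i(s_j)|\le\Gamma|s_i-s_j|^2.$$
Two partial fraction expansions now give
$$\mathcal R(z,z')=\mathrm{Id}+(z-z')\sum_{i\ne j}\frac{r_{ij}}{(s_i-s_j)(z-s_i)(z'-s_j)}.$$
To finish, note that $\|\mathcal R(z,z')\|=\|M(z,z')\|\,\|M(z',z)\|$ and that
$$\|M(z',z)\|\ge|\det M(z',z)|^{1/T}=|Q(z')/Q(z)|^{1/T}.\qquad∎$$

**Lemma A.2.** *Let $u_j=a_j/|a_j|$, with amplitudes as in Definition 2.1. There is a constant $C$, independent of the nodes, with the following property. Suppose $\Gamma\ge2$, $Ck\Gamma^{-1/4}\le\frac12$, and $J\ge1$ is an integer. Then, with probability at least $1-2(Ck\Gamma^{-1/4})^J$, the directions can be made $\Gamma$-balanced by replacing fewer than $J$ of them with other unit vectors in $\mathbb C^T$.*

*Proof.* Put $\Gamma_0=\sqrt{\Gamma/2}$. Among all families $\tilde u$ of unit vectors, choose one that maximizes
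$$|\Delta(\tilde u)|\,\Gamma_0^{-\#\{j:\ \tilde u_j\ne u_j\}}.$$
Let $g_j$ be its dual basis. Replacing $\tilde u_i$ by a unit vector $b$ multiplies $\Delta$ by $b^\top g_i(s_i)$. Maximality therefore gives $|g_i(s_i)|\le\Gamma_0$. Replacing $\tilde u_i$ and $\tilde u_j$ by $b$ and $b'$ multiplies $\Delta$ by
$$\big(b^\top g_i(s_i)\big)\big(b'^\top g_j(s_j)\big)-\big(b^\top g_j(s_i)\big)\big(b'^\top g_i(s_j)\big),$$
and this has modulus at most $\Gamma_0^2$. Hence $|g_j(s_i)|\,|g_i(s_j)|\le2\Gamma_0^2$, and $\tilde u$ is $\Gamma$-balanced.

It remains to count the changes. The marginals of $a_j$ along real unit vectors have uniformly bounded densities. By Hölder's inequality,
$$\mathbb E|u_j^\top b|^{-1/2}\le C|b|^{-1/2}\qquad(b\in\mathbb C^T). \tag{A.1}$$
For an index set $\mathcal J$, condition on the directions outside $\mathcal J$. Let $\Delta_{\mathcal J}$ be the maximum of $|\Delta|$ over the directions in $\mathcal J$, and fix a maximizer. Replace the random directions in $\mathcal J$ by the maximizing ones, one at a time, and apply (A.1) at each step. This gives $\mathbb E|\Delta(u)|^{-1/2}\le C^{|\mathcal J|}\Delta_{\mathcal J}^{-1/2}$. In particular, taking all indices shows that $\Delta(u)\ne0$ almost surely.

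If $\tilde u$ differs from $u$ exactly on $\mathcal J$, then $\Delta_{\mathcal J}\ge\Gamma_0^{|\mathcal J|}|\Delta(u)|$. By Markov's inequality, this has probability at most $(C\Gamma_0^{-1/2})^{|\mathcal J|}$. Summing over all sets of size at least $J$ completes the proof. ∎

## Appendix B: The Logarithmic Potential of a Poisson Process

We work on the circle $\mathbb R/N\mathbb Z$, with $|t-s|$ denoting distance on that circle. Finite sets are identified with their counting measures. Put
$$e(t)=e^{2\pi\mathrm it/N},\quad\tau=1-\frac1N,\quad\Lambda(t)=\log|1-\tau e(t)|,\quad U_\nu(t)=\int\Lambda(t-s)\,\nu(ds).$$
The kernel $\Lambda$ is even and $2\pi$-Lipschitz. It has mean zero, takes values in $[-\log N,\log2]$, and has total variation $O(\log N)$. The identity $|1-\tau e(t)|^2=N^{-2}+\tau|1-e(t)|^2$ gives
$$\Lambda(t)-\tfrac12\log\Big(1+\frac1{16|t|^2}\Big)\le\log|1-e(t)|\le\Lambda(t)+\frac1N. \tag{B.1}$$

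If the distribution functions of two measures differ by at most $b$, then integration by parts shows that their potentials differ by $O(b\log N)$. Given a positive measure $\nu$ of mass $|\nu|$, place a unit atom $s$ each time its distribution function reaches a positive integer. Let $h_\nu(z)=\prod_s(1-\tau z\,\overline{e(s)})$. Then
$$\deg h_\nu\le|\nu|,\qquad\log|h_\nu(e(t))|=U_\nu(t)+O(\log N). \tag{B.2}$$

Let $\mathcal G$ be the family of functions
$$g=U_\omega-\Lambda(\cdot-t_0)+\bar g,$$
where $\omega$ is a probability measure, $t_0$ is any point, and the constant $\bar g$ is chosen so that $\min g=0$. Then $\bar g$ is the mean of $g$, and $g\le\bar g+\log2N\le2\log2N$. The family contains the zero function.

Fix $\theta'\in(0,1)$ and $\beta<1$ with $\Omega\Psi(\theta')<\beta$. For a finite set $Z$, define
$$V(Z)=\sup_{g\in\mathcal G}\Big(\sum_{s\in Z}g(s)-\beta N\bar g\Big),\qquad X(Z,t)=\frac12\sum_{s\in Z\setminus\{t\}}\log\Big(1+\frac1{|s-t|^2}\Big),$$
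and $S(Z,t)=V(Z)+X(Z,t)$. The quantity $V$ is nonnegative and increasing in $Z$. Adding one point changes it by at most $2\log 2N$.

**Lemma B.1.** *If $|Z|\le\beta N$, then for every $t_0$ there is a positive measure $\nu$ of mass $\beta N-|Z|$ such that $\max_tU_{Z+\nu}(t)\le U_{Z+\nu}(t_0)+V(Z)$.*

*Proof.* Write the maximum over $t$ as a maximum over probability measures $\omega$. For the function $g\in\mathcal G$ determined by $\omega$ and $t_0$,
$$\int U_{Z+\nu}\,d\omega-U_{Z+\nu}(t_0)=\sum_{s\in Z}g(s)+\int g\,d\nu-\beta N\bar g.$$
The left side is continuous and affine in each of $\omega$ and $\nu$, and both range over weakly compact convex sets. The minimax theorem allows us to minimize over $\nu$ first. This removes the term $\int g\,d\nu$, since $\min g=0$. ∎

The next inequality is where the function $\Psi$ of Section 3 reappears.

**Lemma B.2.** *For $g\in\mathcal G$ and $0<\lambda<1$,*
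$$\frac1N\int_0^Ne^{\lambda g}\,dt\le\min\Big\{1+\lambda\Psi(\lambda)\sinh\bar g,\ \frac{e^{\lambda\bar g}}{\cos(\pi\lambda/2)}\Big\}.$$

*Proof.* Let $\Sigma=\{x+\mathrm iy:x>0,\ |y|<\pi/2\}$. For $\zeta\in\Sigma$, let $\Theta(\zeta)$ be the expectation of $e^{\lambda\operatorname{Re}\zeta'}$, where $\zeta'$ is the exit point from $\Sigma$ of planar Brownian motion started at $\zeta$. Equivalently,
$$\Theta(x+\mathrm iy)=\mathbb E\,e^{\lambda b(\rho_y)}.$$
Here $b$ is a real Brownian motion started at $x$ and absorbed at $0$, and $\rho_y$ is the exit time from $(-\pi/2,\pi/2)$ of an independent Brownian motion started at $y$.

The process $e^{\lambda b}$ is a submartingale. The time $\rho_y$ is stochastically smaller than $\rho_0$, because a path from $0$ must reach $\pm y$ before it exits. Also $\mathbb Ee^{\lambda^2\rho_0/2}=1/\cos(\pi\lambda/2)$. Therefore
$$e^{\lambda x}\le\Theta(x+\mathrm iy)\le\Theta(x)\le e^{\lambda x}/\cos(\pi\lambda/2).$$
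In particular, $\Theta$ is finite and harmonic. The map $\sinh$ takes $\Sigma$ onto the right half-plane, where the exit law is Cauchy. Hence
$$\Theta(x)=1+\int_0^\infty\lambda e^{\lambda s}\,\frac2\pi\arctan\frac{\sinh x}{\cosh s}\,ds\le1+\lambda\Psi(\lambda)\sinh x.$$

Now take $g\in\mathcal G$. We may assume that $t_0=0$ and $\bar g>0$. The function
$$\Phi(z)=\bar g+\int\log\frac{1-\tau z\,\overline{e(s)}}{1-\tau z}\,\omega(ds)$$
is analytic near the closed unit disc, with $\Phi(0)=\bar g$ and $\operatorname{Re}\Phi(e(t))=g(t)\ge0$.

For $s\ne0$, the fraction is a Möbius function of $\tau z$ that maps the unit disc onto a half-plane with $0$ on its boundary. Its argument thus stays in an open interval of length $\pi$, as it also does for $s=0$. Averaging over $\omega$, we find a real $y_0$ such that $\Phi-\mathrm iy_0$ maps the open disc into $\Sigma$.

The harmonic function $\Theta(\Phi-\mathrm iy_0)$ dominates $e^{\lambda\operatorname{Re}\Phi}$. Its mean on each circle $|z|=r<1$ is $\Theta(\bar g-\mathrm iy_0)\le\Theta(\bar g)$. Letting $r\to1$ proves the lemma. ∎

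**Lemma B.3.** *Let $Z$ be Poisson with intensity $\Omega$. Uniformly in $t$ and $s\in\mathbb R$, as $N\to\infty$,*
$$\mathbb P\{S(Z\cup\{t\},t)>s\}\le e^{-\theta's+o(N)}+e^{-cN}.$$

*Proof.* We first reduce $\mathcal G$ to a finite family. Replace $\omega$ by the uniform measure on $\lceil\sqrt N\rceil$ of its quantiles, and round these points and $t_0$ to $N^{-1}\mathbb Z$. This changes $g$ uniformly by $O(N^{-1/2}\log N)$. The resulting family $\mathcal G_0\subset\mathcal G$ has $e^{o(N)}$ elements and contains $0$.

Write $V_g=\sum_{x\in Z}g(x)-\beta N\bar g$. Except with probability $e^{-cN}$ we have $|Z|\le\beta N$, and then
$$V(Z\cup\{t\})\le\max_{g\in\mathcal G_0}V_g+o(N).$$
Choose $c_0>0$ with $\Omega\Psi(\theta')\sinh c_0\le\beta c_0$. We distinguish two cases.

*Case $\bar g>c_0$.* Take $\lambda=\epsilon_0/\bar g$ with a small fixed $\epsilon_0<c_0$. The Poisson Laplace formula and the second bound of Lemma B.2 give
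$$\frac1N\log\mathbb Ee^{\lambda V_g}\le\Omega\Big(\frac{e^{\epsilon_0}}{\cos(\pi\epsilon_0/(2c_0))}-1\Big)-\beta\epsilon_0=(\Omega-\beta)\epsilon_0+O(\epsilon_0^2)<0.$$
So, except with probability $e^{-cN}$, all such $g\in\mathcal G_0$ have $V_g\le0$ and may be dropped from the maximum.

*Case $\bar g\le c_0$.* Here $e^{\theta'g}\le CN^{\theta'}$. Since $\theta'<1$, the function $(1+x^{-2})^{\theta'/2}-1$ is integrable on $\mathbb R$. The first bound of Lemma B.2 gives
$$\begin{aligned}\log\mathbb E\,e^{\theta'(V_g+X(Z,t))}&\le\Omega\int_0^N(e^{\theta'g}-1)\,dx-\theta'\beta N\bar g+CN^{\theta'}\\&\le\theta'N\big(\Omega\Psi(\theta')\sinh\bar g-\beta\bar g\big)+CN^{\theta'}\le CN^{\theta'}.\end{aligned}$$
Markov's inequality and a union bound over $\mathcal G_0$ complete the proof. ∎
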